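# The Price of Symmetry in Multi-agent Learning with Parameterized Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods for games are often run symmetrically, with both players following the same rule. Guarantees for nonconvex-nonconcave games, in contrast, usually make one player much faster than the other. We show that the cost of removing this asymmetry is exponential. In smooth zero-sum games with $d$ parameters per player that satisfy the two-sided Polyak–Łojasiewicz (PL) condition with condition number $\kappa$, symmetric learning needs $\kappa^{\Theta(d)}$ rounds to reach constant accuracy, once $\kappa$ exceeds an absolute constant. The lower bound is unconditional and allows derivatives of all orders. It holds even when gradient descent against *any* frozen opponent converges linearly to the unique equilibrium. We then prove an exponential separation for natural policy gradient (NPG) in entropy-regularized matrix games with log-linear policies. Finally, we show that private randomness removes the obstruction: two copies of one algorithm, flipping independent coins, have dimension-free linear last-iterate parameter convergence in every two-sided PL game.

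## 1 Introduction

A natural way to train two competing agents is to give them the same learning rule and the same initialization. No coordinator has to assign roles. If the game is also symmetric, this amounts to self-play with a single parameter vector.

With parameterized policies, however, the game is nonconvex-nonconcave. The standard route to global guarantees assumes that each player's own problem is gradient dominated, and then lets one player track a best response while the other moves slowly [20, 16, 7]. Pattathil, Zhang and Ozdaglar [17] questioned this asymmetry. They proved last-iterate parameter convergence of symmetric NPG for tabular softmax policies, and for log-linear policies with feature matrices of the form $[M\,|\,0]$. They left open more general function approximation and other structured nonconvex-nonconcave problems.

General features can already make a single player's problem hard. To isolate the role of symmetry, we ask the following question.

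*If each player can quickly learn a best response to every fixed opponent, and asymmetric learning quickly finds the equilibrium, can some symmetric algorithm do so too?*

**Contributions.** We give three results.

1. Under the two-sided PL condition, the worst-case complexity of symmetric learning is $\kappa^{\Theta(d)}$ (Theorem 1 and Proposition 2). Up to the constant in the exponent, exhaustive search is optimal. Asymmetric gradient play needs only $O(\kappa^3\log(1/\epsilon))$ rounds [20].
2. An exponential separation holds in the model of [17] with general features (Theorem 2). In our games, NPG converges at a dimension-free linear rate if the players first take one turn each. Any algorithm that keeps their parameters close needs more than $2^d$ rounds, given natural gradients with arbitrarily small noise.
3. With private coins, identical players converge in $\tilde O(\kappa^4\log(1/\epsilon))$ rounds in every two-sided PL game (Theorem 3). Thus private and shared randomness are exponentially separated.

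### 1.1 Related work

**Policy gradient methods for games.** Symmetric last-iterate guarantees are known for tabular matrix and Markov games [6, 5, 17]. The guarantees for independent policy gradient in [7], and for function approximation in [21], use asymmetric updates.

**Minimax optimization under PL conditions.** Yang, Kiyavash and He [20] proved linear convergence with unequal stepsizes, and observed empirically that equal ones can fail. Mourrat [15] constructed a two-sided PL game on which the gradient descent-ascent flow is periodic. Ha [10] showed that stochastic descent-ascent needs a large stepsize ratio under a one-sided PL condition. These results concern particular dynamics, and [9] notes that no linear rate is known for extragradient under the two-sided condition. Zheng et al. [22, Theorem 3] state a guarantee for a doubly smoothed method with equal parameters for both players, subject to side conditions on those parameters. From a common start that method is symmetric, so Theorem 1 excludes a dimension-free guarantee for it over the class studied here.

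**Lower bounds for symmetric algorithms.** The closest work is by Anagnostides, Panageas, Sandholm and Yan [1]. They show that symmetric dynamics cannot find stationary points of general symmetric minimax problems in polynomial time unless PPAD = P. This does not separate symmetric from asymmetric learning, and general minimax problems are now known to require exponentially many queries for all algorithms [3]. Shugart and Altschuler [19] separate symmetric Krylov methods from asymmetric ones on quadratic games by a constant factor.

**Techniques.** Hiding the zeros of a vector field at the end of a long path is due to Hirsch, Papadimitriou and Vavasis [11], with a Euclidean version by Rubinstein [18]. We use a smooth variant, with a progress argument in the style of [4]. Encoding a vector field along the diagonal of a minimax objective appears in [8, 1]. The main new step is Lemma 2, which makes the resulting game globally PL while keeping its equilibrium invisible near the diagonal. The use of private coins to break symmetry is classical in distributed computing [2, 12].

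**Notation.** Norms are Euclidean or induced operator norms, and $\mathbb B(z,r)$ is a closed ball. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $O(\cdot)$ hides only absolute constants.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For a vector $v$ and $t>0$, set
$$\chi_t(v)=\chi(\|v\|/t),\qquad S_t(v)=\chi_t(v)\,v .$$
The map $S_t$ is odd and equals the identity on $\mathbb B(0,t)$. In every dimension,
$$\|D^j\chi_t\|\le Ct^{-j},\qquad \|D^jS_t\|\le Ct^{1-j}\qquad(j=0,1,2).\tag{1}$$

## 2 Motivation & Background

**Two-sided PL games.** Consider $\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^d}f(x,y)$. As in [20], we assume that best responses and a Nash equilibrium (NE) exist. We write $f\in\mathrm{PL}(L,\mu)$, where $L\ge\mu>0$, if $\nabla f$ is $L$-Lipschitz and everywhere
$$\|\nabla_xf(x,y)\|^2\ge2\mu\big(f(x,y)-\min f(\cdot,y)\big),\qquad \|\nabla_yf(x,y)\|^2\ge2\mu\big(\max f(x,\cdot)-f(x,y)\big).$$
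Define the condition number, the gradient field and the Nash gap by
$$\kappa=L/\mu,\qquad F=(\nabla_xf,-\nabla_yf),\qquad G(x,y)=\max f(x,\cdot)-\min f(\cdot,y).$$
We use the following known facts.

**Lemma 1** ([14, 16, 20]).

(a) *If $\varphi$ is $L$-smooth and $\|\nabla\varphi\|^2\ge2\mu(\varphi-\min\varphi)$, then*
$$\varphi-\min\varphi\ge\tfrac\mu2\operatorname{dist}(\cdot,\arg\min\varphi)^2,\qquad\|\nabla\varphi\|^2\le2L(\varphi-\min\varphi).$$
*A gradient step of size $1/L$ multiplies $\varphi-\min\varphi$ by at most $1-\mu/L$.*

(b) *If $f\in\mathrm{PL}(L,\mu)$, then $G$ is $2\kappa L$-smooth and $\|\nabla G\|^2\ge2\mu G$. Moreover $\nabla G(x,y)=(\nabla_xf(x,y^\sharp),-\nabla_yf(x^\sharp,y))$ for any best responses $y^\sharp$ to $x$ and $x^\sharp$ to $y$.*

**Symmetric learning.** In each round, the players choose parameters and each observes its own block of $F$. The next definition follows [1], but allows shared randomness and unlimited computation.

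**Definition 1.** An algorithm is *symmetric* if both players use the same map from a shared random seed and their own past observations to their next parameter.

A game is *symmetric* if $f(x,y)=-f(y,x)$. In such a game the two blocks of $F(x,x)$ coincide. By induction, a symmetric algorithm plays $x_t=y_t$ in every round. For example, the matrix-game algorithms of [17], started at zero, have this property when the cost matrix is skew-symmetric.

Our lower bound applies to a larger class.

**Definition 2.** A *$\rho$-self-play algorithm* is any randomized procedure that in each round chooses $z\in\mathbb R^d$ and receives the entire restriction of $f$ to $\mathbb B(z,\rho)\times\mathbb B(z,\rho)$. At the end it outputs a point $\hat x$.

This class allows derivatives of all orders, arbitrary preconditioning and memory, and central coordination. It also allows the players to differ, provided their parameters stay less than $2\rho$ apart.

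## 3 Warm-up: A Trap for Single-Timescale Methods

We start with methods that apply the same scalar coefficients to both players. Their joint iterates $z_t=(x_t,y_t)$, including any intermediate points, satisfy
$$z_{t+1}\in z_0+\operatorname{span}\{F(z_0),\dots,F(z_t)\}.\tag{2}$$
This covers simultaneous descent-ascent, extragradient, optimism, momentum and anchoring at $z_0$, with adaptive or negative stepsizes.

**Proposition 1.** *There are absolute constants $L,\mu$ with the following property. For every $\Lambda>0$ there is a symmetric game $f\in\mathrm{PL}(L,\mu)$ on $\mathbb R^2\times\mathbb R^2$ in which every sequence satisfying (2) and $\|z_0\|<\Lambda$ has $G(z_t)\ge\Lambda^2$ for all $t$.*

The players need not start at the same point. In the construction, each has a useful coordinate and a decoy coordinate. While the decoy coordinates are close, the useful gradient is cancelled and the decoy gradient alone maintains the PL inequality.

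This example has non-unique equilibria, and gradient play drifts to infinity in it. One might therefore hope that regularization, or a method outside (2), restores efficiency. The next section rules this out for all symmetric algorithms.

## 4 Symmetric Learning in Two-Sided PL Games

**Theorem 1.** *There is an absolute constant $\kappa_0$ such that the following holds for all $\kappa\ge\kappa_0$ and $d\ge18$. There are $L,\mu$ with $L/\mu\le\kappa$ and a distribution over smooth symmetric games $f\in\mathrm{PL}(L,\mu)$ on $\mathbb R^d\times\mathbb R^d$ such that:*

(i) *Each game has a point $x^\star\in\mathbb B(0,1)$ that is the unique best response to every opponent. In particular, $(x^\star,x^\star)$ is the unique NE.*

(ii) *For every $\kappa^{-2/3}$-self-play algorithm using at most $\kappa^{d/216}$ rounds, with probability at least $0.99$,*
$$\|\hat x-x^\star\|>\tfrac12\qquad\text{and}\qquad\max_yf(\hat x,y)>\tfrac18 .$$

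By (i) and Lemma 1(a), gradient descent against any frozen opponent converges to $x^\star$, shrinking its suboptimality by the factor $1-1/\kappa$ per step. The difficulty is therefore due to symmetry alone.

The bound is tight up to the constant in the exponent.

**Proposition 2.** *Let $f\in\mathrm{PL}(L,\mu)$ be symmetric, with an equilibrium strategy in $\mathbb B(0,1)$. A deterministic symmetric algorithm finds a point within $\epsilon\in(0,1)$ of an equilibrium strategy in $(5\kappa)^d\lceil\log_2(1/\epsilon)\rceil$ rounds.*

The proof of Theorem 1 has two ingredients. Throughout, $h>0$ is smaller than a suitable absolute constant, and
$$r=h^4,\qquad\rho=h^6,\qquad q=\lfloor(d-2)/2\rfloor .$$

### 4.1 From a vector field to a PL game

Split the parameters as $x=(\xi,\zeta)$ and $y=(\xi',\zeta')$ in $\mathbb R^{q+2}\times\mathbb R^{d-q-2}$. Put $m=(\xi+\xi')/2$ and $\delta=\xi-\xi'$. Let $w$ be any smooth vector field on $\mathbb R^{q+2}$ such that $\bar w(\xi)=w(\xi)-\xi$ satisfies
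$$\|\bar w\|\le3,\qquad\|D\bar w\|,\ \|D^2\bar w\|\le Ch^{-2}.\tag{3}$$
Take $e\in\mathbb R^{d-q-2}$ with $\|e\|\le1$, and set $x^\star=(0,e)$. With $\psi_t=(1-\chi_t(\zeta-e))(1-\chi_t(\zeta'-e))$, define
$$
\begin{aligned}
E_1&=\psi_h\;\bar w(m)\cdot S_{2r}(\delta),\\
E_2&=\psi_{2h}\,\big(1-\chi_h(w(m))\big)\,\chi_r(\delta)\;e\cdot S_{2\rho}(\zeta-\zeta'),\\
f(x,y)&=\tfrac12\|x-x^\star\|^2-\tfrac12\|y-x^\star\|^2+E(x,y),\qquad E=E_1+E_2 .
\end{aligned}\tag{4}
$$
Near the diagonal, $E_1$ installs $w$ as the gradient in $\xi$. The term $E_2$ removes $e$ from the gradient in $\zeta$, but only where $w$ is large enough to maintain the PL inequality.

**Lemma 2.** *The game (4) is smooth and symmetric. For an absolute constant $B\ge1$, it has the following properties.*

(a) *$|E|\le Ch^4$, $\|\nabla E\|\le B$ and $\|\nabla^2E\|\le Ch^{-6}$. Also $E=0$ whenever $x$ or $y$ lies in $\mathbb B(x^\star,h)$.*

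(b) *For all $x,y$,*
$$\|\nabla_xf(x,y)\|\ge\tfrac h{4B}\|x-x^\star\|,\qquad\tfrac14\|x-x^\star\|^2\le f(x,y)-f(x^\star,y)\le\|x-x^\star\|^2 .$$
*Hence $f\in\mathrm{PL}(L,\mu)$ with $L=Ch^{-6}$ and $\mu=h^2/(32B^2)$.*

(c) *If $\|x-y\|\le2\rho$, $\|w(m)\|\ge2h$ and $\|\zeta-e\|,\|\zeta'-e\|\ge4h$, then*
$$f(x,y)=w(m)\cdot\delta+\tfrac12\|\zeta\|^2-\tfrac12\|\zeta'\|^2 .\tag{5}$$

The right side of (5) does not involve $e$. To learn anything about $e$, a self-play algorithm must therefore guess it or find an approximate zero of $w$.

### 4.2 A field with hidden zeros

We move the zero of a linear field along a random curve that winds $N\ge2$ times around an axis. In $\mathbb R^2\times\mathbb R^q$, let
$$u(s)=(\cos s,\sin s,0),\qquad\Pi_s=\{t\,u(s)+(0,0,v):t>0,\ v\in\mathbb R^q\}.$$
The derivative $u'(s)$ is the unit normal of the half-hyperplane $\Pi_s$.

Let $p_0=0$, and let $p_1,\dots,p_N$ be independent and uniform in the unit ball of $\mathbb R^q$. For $0\le j<N$, *turn $j$* is the interval $I_j=[2\pi j-1,\,2\pi(j+1)-1)$. For $s\in I_j$, define
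$$
\begin{aligned}
p(s)&=\chi(s-2\pi j)\,p_j+(1-\chi(s-2\pi j))\,p_{j+1},\\
\ell(s)&=\chi(2s)\cos s+2(1-\chi(2s)),\\
\gamma(s)&=\ell(s)u(s)+(0,0,p(s)).
\end{aligned}
$$
The curve $\gamma$ is smooth, and $\frac12\le\ell\le2$. The tube around turn $j$ is
$$U_j=\bigcup_{s\in I_j}\big(\Pi_s\cap\mathbb B(\gamma(s),8h)\big).$$
For $\xi\in\Pi_s$, write
$$v=\xi-\gamma(s),\qquad\omega=1-2\chi_{2h}(v),\qquad\lambda=\chi(-2s)\,\chi(s-2\pi N+3)\,\chi_{4h}(v).$$
The field is
$$w(\xi)=\xi-u(0)+\sum_{j=0}^{N-1}\ \sum_{s\in I_j:\ \xi\in\Pi_s}\lambda\,\big(u(0)-\gamma(s)+\omega\,u'(s)\big).\tag{6}$$
The contribution of turn $j$ vanishes outside $U_j$ and depends only on $p_j,p_{j+1}$. Call the curve *separated* if $\|\gamma(s)-\gamma(s')\|>16h$ whenever $s-s'$ is a nonzero multiple of $2\pi$.

**Lemma 3.** *The curve is separated with probability at least $1-N^2h^{-1}(54h)^q$. In that case $w$ is smooth, satisfies (3), and has $\|w\|\ge2h$ outside $U_{N-1}$.*

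Appendix B completes the proof of Theorem 1 by showing that, with high probability, each round uncovers at most one new turn.

## 5 Matrix Games with Function Approximation

We now return to the model of [17]. Both players have $n$ actions, with features $\Phi=[\phi_1,\dots,\phi_n]\in\mathbb R^{d\times n}$ and policies $g_\theta(a)\propto\exp(\phi_a^\top\theta)$. With $\mathcal H$ the Shannon entropy, the regularized game is
$$\min_{\theta\in\mathbb R^d}\max_{\nu\in\mathbb R^d}\ f_\tau(\theta,\nu)=g_\theta^\top Qg_\nu-\tau\mathcal H(g_\theta)+\tau\mathcal H(g_\nu).\tag{7}$$
Its saddle points are called *in-class NE*. Let $\mathcal F(\theta)$ be the Fisher information matrix, which is invertible for our features. Write the natural gradient [13], scaled by $1/\tau$, as
$$\mathcal N(\theta,\nu)=\tau^{-1}\mathcal F(\theta)^{-1}\nabla_\theta f_\tau(\theta,\nu).$$
If $Q=-Q^\top$, the second player's direction is $\mathcal N(\nu,\theta)$.

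**Theorem 2.** *There are absolute constants $c,C,\eta,d_0>0$ such that the following holds for every $d\ge d_0$ and $\sigma\in(0,1)$. There are $n\le2^{Cd(d+\log(1/\sigma))}$, a full-rank $\Phi\in\mathbb R^{d\times n}$, a number $\tau>0$, and a distribution over skew-symmetric $Q\in[-1,1]^{n\times n}$ with these properties.*

(i) *Each game has a unique in-class NE $(\theta^\star,\theta^\star)$, and $\|\theta^\star\|\le2$. For every $\nu$, the function $f_\tau(\cdot,\nu)$ has exactly one stationary point $\beta(\nu)$. It is the global minimizer, and $\|\beta(\nu)-\theta^\star\|\le0.01$.*

(ii) *For every $\nu$ and $\theta_0$, the NPG iteration $\theta_{t+1}=\theta_t-\eta(\mathcal N(\theta_t,\nu)+\varepsilon_t)$, with errors $\|\varepsilon_t\|\le\varepsilon\le c$, satisfies*
$$\|\theta_t-\beta(\nu)\|\le C(1+\|\theta_0\|)\exp(-ct)+2\varepsilon .$$
*If the players start at zero, take $\lceil C\rceil$ exact steps each in turn, and then update simultaneously, their distance to $(\theta^\star,\theta^\star)$ after $t$ steps is at most $C\exp(-ct)$.*

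(iii) *Consider any randomized algorithm that knows $\Phi$ and $\tau$, and in each round chooses $\theta,\nu$ with $\|\theta-\nu\|\le c$. It receives $\mathcal N(\theta,\nu)$ plus independent Gaussian noise of covariance $\sigma^2I$, and a sample $(a,b,Q_{ab})$ with $a\sim g_\theta$, $b\sim g_\nu$. After $2^d$ rounds, with probability at least $0.98$, its output satisfies*
$$\|\hat\theta-\theta^\star\|\ge\tfrac14\qquad\text{and}\qquad\max_\nu f_\tau(\hat\theta,\nu)\ge c/\sqrt d .$$

For example, take $\sigma=2^{-d}$. With this same noisy feedback, NPG against a frozen opponent gets within $1/8$ of $\theta^\star$ in a constant number of rounds, with high probability. No variant of NPG self-play with a shared parameter does so in $2^d$ rounds.

**Remark 1.** An exponentially large action set is necessary, since uniform play reveals all of $Q$ in $O(n^2\log n)$ samples. The noise can be arbitrarily small, but our proof needs some. Log-linear policies have full support, so exact gradients carry tiny contributions from distant actions. Theorem 1 needs no noise.

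## 6 Identical Players with Private Coins

We now relax Definition 1 by giving each player its own random seed. The players still run the same code and observe only their own gradients.

**Algorithm 1 (hold or probe).** Let $J=\lceil2\kappa\log(2\kappa)\rceil$ and $\alpha=1/(128\kappa^2L)$. The player keeps an *anchor* parameter. Each epoch consists of rounds $k=0,\dots,J$, and $g_k$ denotes the player's observation in round $k$. At the start of an epoch, a private fair coin selects one of two modes.

- **Hold.** Play the anchor in every round. At the end, subtract $\alpha(2g_J-g_0)$ from the anchor.
- **Probe.** Start at the anchor. After round $k$, move by $-g_k/L$ if $\|g_k\|\le\sqrt\kappa\,\|g_0\|$, and otherwise stay. Leave the anchor unchanged.

A probing player performs the inner loop of [16] for a holding opponent. The holder does not know the opponent's mode. The combination $2g_J-g_0$ cancels, in expectation, the contribution of epochs in which both hold.

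**Theorem 3.** *Let $f\in\mathrm{PL}(L,\mu)$, not necessarily symmetric. Suppose both players run Algorithm 1 from anchors $z_0$, with independent coins. Then the played parameters $z_t$ converge almost surely to an NE $z_\infty$, and*
$$\mathbb E\|z_t-z_\infty\|^2\le C\kappa^4\,\frac{G(z_0)}L\,\exp\Big(-\frac{ct}{\kappa^4\log(2\kappa)}\Big).$$

## 7 Concluding Remarks

Gradient dominance makes zero-sum games easy for asymmetric learning, but leaves symmetric learning with exponential worst-case complexity. Entropy regularization and natural gradients do not close this gap under general function approximation. An algorithm that is efficient on all these games must sometimes let the players' parameters differ substantially, and private coins suffice to arrange this.

We have not optimized the constants. Our lower bounds do not cover tabular Markov games, or games that become convex-concave after a fixed reparameterization of each player. Determining the price of symmetry when that reparameterization is unknown is a natural next question.

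## Appendix A. Missing Details and Proofs in §3

### A.1 Proof of Proposition 1

Write $x=(\xi,\zeta)$ and $y=(\xi',\zeta')$, with scalar entries. Let $V(\zeta)=(\zeta-1)^2/2$. For a small absolute constant $r$, put
$$f=\big(1-\chi_r(\xi-\xi')\chi_{r^2}(\zeta)\chi_{r^2}(\zeta')\big)\big(V(\zeta)-V(\zeta')\big)+\chi_{1/4}(\zeta)\chi_{1/4}(\zeta')S_{2r}(\xi-\xi').$$
This game is symmetric and has a bounded Hessian. It equals $V(\zeta)-V(\zeta')+O(r)$, and the error vanishes for $|\zeta|\ge\frac12$. Since $V\ge\frac18$ on $[-\frac12,\frac12]$, we get $\min f(\cdot,y)=-V(\zeta')$. Hence $G=V(\zeta)+V(\zeta')$.

For $|\zeta|>\frac12$, the PL inequality in $x$ holds with constant $1$. For $|\zeta|\le\frac12$, the suboptimality is at most $2$, and there are two cases.

- If $|\xi-\xi'|\le2r$ and $|\zeta|,|\zeta'|\le2r^2$, then $V(\zeta)-V(\zeta')=O(r^2)$. Thus $\partial_\xi f=1+O(r)$.
- Otherwise the triple product of cutoffs vanishes near the point. Thus $\partial_\zeta f=\zeta-1+O(r)$.

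In both cases $\|\nabla_xf\|\ge\frac14$. So $\mu=1/64$ works for $x$, and by symmetry for $y$.

On the open set $W=\{|\xi-\xi'|<r,\ |\zeta|,|\zeta'|<r^2\}$ we have $f=\xi-\xi'$, so $F=(1,0,1,0)$. The set $W$ is invariant under translation along this vector. Hence a sequence satisfying (2) never leaves $W$ if it starts there. Finally, $W$ contains the open ball of radius $r^2$, and $G\ge\frac12$ on $W$. Replacing $f$ by $M^2f(\cdot/M)$ with $M=\Lambda/r^2$ preserves $L$ and $\mu$, and proves the claim. ∎

## Appendix B. Missing Details and Proofs in §4

### B.1 Proof of Lemma 2

Exchanging $x$ and $y$ changes the signs of the two $S$ factors in (4) and preserves all other factors of $E$. So $f$ is symmetric.

**(a)** Write $E_1=A_1\cdot S_{2r}(\delta)$ and $E_2=A_2\cdot S_{2\rho}(\zeta-\zeta')$. By (1) and (3), the first two derivatives of $\chi_h(w(m))$ are $O(h^{-3})$ and $O(h^{-6})$. Therefore
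$$\|D^jA_1\|\le Ch^{-2j},\qquad\|D^jA_2\|\le Ch^{-4j}\qquad(j=0,1,2).$$
The product rule and (1) give $\|D^jE_1\|\le Ch^{4(1-j)}$ and $\|D^jE_2\|\le Ch^{6(1-j)}$. Both terms vanish when $\zeta$ or $\zeta'$ is within $h$ of $e$. This proves (a).

Since $S_{2r}(\delta)$ does not depend on $\zeta$, and $S_{2\rho}(\zeta-\zeta')$ does not depend on $\xi$, we also have
$$\|\nabla_\zeta E_1\|\le Ch^{-2}r=Ch^2,\qquad\|\nabla_\xi E_2\|\le Ch^{-4}\rho=Ch^2.\tag{8}$$

**(b)** If $\|\zeta-e\|<h$, then $\nabla_xf=x-x^\star$. Suppose now that $\|\zeta-e\|\ge h$. The support of $E_2$ lies in the closed set
$$\Sigma=\{\|\zeta-e\|\ge2h,\ \|\zeta'-e\|\ge2h,\ \|w(m)\|\ge h,\ \|\delta\|\le2r\}.$$
Outside $\Sigma$, (8) gives $\nabla_\zeta f=\zeta-e+O(h^2)$. On $\Sigma$ we have $\psi_h=1$, $S_{2r}(\delta)=\delta$ and $DS_{2r}(\delta)=I$. There,
$$\nabla_\xi f=m+\tfrac12\delta+\bar w(m)+\tfrac12D\bar w(m)^\top\delta+\nabla_\xi E_2=w(m)+O(h^2).$$
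In both cases $\|\nabla_xf\|\ge h/2$. This gives the gradient bound when $\|x-x^\star\|\le2B$. Otherwise,
$$\|\nabla_xf\|\ge\|x-x^\star\|-B\ge\tfrac12\|x-x^\star\|.$$

Next, $f(x,y)-f(x^\star,y)=\frac12\|x-x^\star\|^2+E(x,y)$. Part (a) gives $|E|\le Ch^2\|x-x^\star\|^2$, which proves the value bounds. Combining the gradient and value bounds gives the PL inequality for $x$. Symmetry gives it for $y$.

**(c)** Under these hypotheses, $E_1=\bar w(m)\cdot\delta$ and $E_2=e\cdot(\zeta-\zeta')$. The quadratic part of $f$ equals
$$m\cdot\delta+\tfrac12\|\zeta\|^2-\tfrac12\|\zeta'\|^2-e\cdot(\zeta-\zeta').$$
Adding the three expressions gives (5). ∎

### B.2 Proof of Lemma 3

Fix a grid in $[0,1]$ with at most $2/h$ points, such that every point of $[0,1]$ is within $h/2$ of it.

**Separation.** At a common angle, the last $q$ coordinates of turns $i<j$ differ by
$$\Delta(t)=(1-t)(p_j-p_i)+t(p_{j+1}-p_{i+1})$$
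for some $t\in[0,1]$. The coefficient of $p_{j+1}$ is $t$. That of $p_j$ is $1-t$, or $1-2t$ when $j=i+1$. One of these two coefficients is at least $\frac13$, and both points are random because $j\ge1$. Conditioning on all other points gives $\Pr(\|\Delta(t)\|\le18h)\le(54h)^q$.

The map $\Delta$ is $4$-Lipschitz. So $\|\Delta\|>18h$ on the grid implies $\|\Delta\|>16h$ on $[0,1]$. A union bound over the grid and at most $N^2/2$ pairs gives the stated probability.

**Regularity.** Each summand in (6) is supported at distance at least $\frac12-8h\ge\frac14$ from the axis $\{0\}\times\mathbb R^q$. There, $s$ is locally a smooth function of $\xi$ with bounded first and second derivatives. The first two derivatives of $\gamma$ are also bounded, and $\lambda$ vanishes to infinite order at both ends of the curve. Thus $w$ is smooth.

On a separated curve, at most one summand is active at any point. The derivative bounds in (3) then follow from (1). Moreover, $\bar w=-(1-\lambda)u(0)-\lambda(\gamma-\omega u')$ has norm at most $\sqrt6<3$.

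**Lower bound.** For $\xi\in\Pi_s$, the identity $u(0)=\cos s\,u(s)-\sin s\,u'(s)$ gives
$$\xi-u(0)=v+(\ell(s)-\cos s)u(s)+(0,0,p(s))+\sin s\,u'(s).\tag{9}$$
For $s\le\frac12$, the two middle terms vanish. If $\|\xi-u(0)\|<2h$, then $\xi\in\Pi_s$ for some $|s|\le\frac12$. Then (9) gives $\|v\|<2h$, so $\xi\in U_0$. Hence $\|w\|=\|\xi-u(0)\|\ge2h$ outside all tubes.

Now let $\xi$ lie in a tube other than the last, at parameter $s$. By (9),
$$w=v+(1-\lambda)\big[(\ell(s)-\cos s)u(s)+(0,0,p(s))\big]+A\,u'(s),\qquad A=(1-\lambda)\sin s+\lambda\omega .$$
All terms but the last are orthogonal to $u'(s)$. There are four cases.

1. *$s\le\frac12$.* Here $w=v+Au'$, so we may assume $\|v\|<2h$. Then $\omega=-1$, and either $\lambda=1$ or $s\in[-1,-\frac12]$. So $A\le-\sin\frac12$.
2. *$s\ge\frac12$ and $\|v\|\le4h$.* Here $\lambda=1$ and $w=v+\omega u'$. Either $\|v\|\ge2h$ or $\omega=-1$.
3. *$\frac12\le s\le1$ and $\|v\|\ge4h$.* Here $\omega=1$, so $A\ge\sin\frac12$.
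4. *$s\ge1$ and $\|v\|\ge4h$.* Here $\omega=1$ and $\ell=2$. So $w\cdot u(s)\ge1-\lambda-8h$ and $A\ge2\lambda-1$. Therefore $\sqrt5\,\|w\|\ge2\,w\cdot u(s)+A\ge1-16h$.

In every case $\|w\|\ge2h$. ∎

### B.3 Proof of Theorem 1

Set $h=\kappa^{-1/9}$, so that $\rho=\kappa^{-2/3}$, and let $N=\lfloor h^{-q/8}\rfloor+1$. Since $d\ge18$, we have $q\ge8$, $q\ge d/3$ and $d-q-2\ge q$. In particular, the number of rounds $T$ is at most $N-1$.

Draw $p_1,\dots,p_N$, and independently draw $e$ uniformly from the unit ball. The hard distribution is that of the game (4) with the field (6), conditioned on separation. Lemmas 2 and 3 give (i), and $L/\mu\le Ch^{-8}\le\kappa$.

For (ii), we first work without the conditioning. Fix the algorithm's seed, and let it act arbitrarily on answers that are consistent with no game. Let $w_t$ be (6) with only turns $0,\dots,t-1$ retained. It depends only on $p_1,\dots,p_t$.

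Consider a *simulated run* in which round $t$ is answered by the right side of (5), with $w_t$ in place of $w$. In this run, the query $(\xi_t,\zeta_t)$ depends only on $p_1,\dots,p_{t-1}$. The whole run is independent of $e$.

Call round $t$ *bad* if $\|\zeta_t-e\|\le5h$, or if $\mathbb B(\xi_t,\rho)$ meets $U_j$ for some $j\ge t$. The first event has probability at most $(5h)^q$.

If the ball meets $U_j$, then the last $q$ coordinates of $\xi_t$ are within $9h$ of the segment $[p_j,p_{j+1}]$. They are therefore within $10h$ of $(1-a)p_j+ap_{j+1}$ for some grid point $a$. Both endpoints are independent of the query, and one has coefficient at least $\frac12$. So this event has probability at most $2h^{-1}(20h)^q$.

We may assume $54h\le\sqrt h$, and we have $N\le2h^{-q/8}$. The probability that separation fails or some round is bad is thus at most
$$N^2h^{-1}(54h)^q+2N^2h^{-1}(20h)^q+N(5h)^q\le16h^{q/4-1}\le16h .$$

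Suppose neither happens, and consider any pair $(x,y)$ revealed in round $t$. Its midpoint $m$ avoids $U_t,\dots,U_{N-1}$. So $w(m)=w_t(m)$, and Lemma 3 gives $\|w(m)\|\ge2h$. Also $\|x-y\|\le2\rho$ and $\|\zeta-e\|,\|\zeta'-e\|\ge4h$. By Lemma 2(c), the simulated answer is the true one. By induction, the real and simulated runs coincide.

The simulated output is independent of $e$. It is therefore within $\frac12$ of $x^\star$ with probability at most $2^{-q}$. After conditioning on separation,
$$\Pr\big(\|\hat x-x^\star\|\le\tfrac12\big)\le\frac{16h+2^{-8}}{1-16h}\le0.01$$
for $\kappa_0$ large enough. Finally, $f(\hat x,x^\star)=\frac12\|\hat x-x^\star\|^2$ by Lemma 2(a). ∎

### B.4 Proof of Proposition 2

The NE set has the form $X^\star\times X^\star$. Write $D(x)=\operatorname{dist}(x,X^\star)$ and $g(x)=\nabla_xf(x,x)$, so that $F(x,x)=(g(x),g(x))$. Smoothness gives $\|g(x)\|\le LD(x)$. Lemma 1 and the PL inequalities give
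$$\mu D(x)^2\le G(x,x)\le\|g(x)\|^2/\mu .$$
Hence $\mu D(x)\le\|g(x)\|$.

Suppose $D(x_0)\le a$. Query an $a/(2\kappa)$-net of $\mathbb B(x_0,a)$ with at most $(1+4\kappa)^d$ points. The net point with the smallest $\|g\|$ has $\|g\|\le\mu a/2$, and so $D\le a/2$. Start from $x_0=0$ and $a=1$, and repeat $\lceil\log_2(1/\epsilon)\rceil$ times. ∎

## Appendix C. Missing Details and Proofs in §5

### C.1 Construction of the matrix game

Draw $f$ from Theorem 1 with $\kappa=\max\{\kappa_0,2^{216}\}$. Then $h,\rho,B,L,\mu$ are absolute constants. We may assume that $h\le0.01$, $|E|\le1/64$, and $L\ge2$ bounds the Hessians of both $f$ and $E$. Put
$$\eta=1/L,\qquad\varepsilon_0=h\sqrt\mu/4,\qquad d_\sigma=d+\log(1/\sigma).$$
Choose a constant $R$ with $L(B+4)^3/R^2\le\varepsilon_0/3$. Let $K=\lceil K_0d_\sigma\rceil$, where $K_0$ is a sufficiently large constant.

The actions are the sign arrays $a\in\{\pm1\}^{d\times K}$. Define
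$$X(a)_i=\frac RK\sum_{k=1}^Ka_{ik},\qquad\phi_a=\frac K{R^2}X(a),$$
$$P(x,y)=f(x,y)-\tfrac12\|x\|^2+\tfrac12\|y\|^2=-x^\star\cdot(x-y)+E(x,y).$$
With $\lambda_0=1/(2R\sqrt d+1)$, set
$$Q_{ab}=\lambda_0P(X(a),X(b)),\qquad\tau=\lambda_0R^2/K .$$
Then $Q$ is skew-symmetric, with entries in $[-1,1]$.

Under $g_\theta$ the signs are independent, and $X(a)$ has mean $x(\theta)=R\tanh(\theta/R)$, applied coordinatewise. This map is a $1$-Lipschitz diffeomorphism onto $(-R,R)^d$. It satisfies
$$\|x(\theta)-\theta\|\le\|\theta\|^3/R^2.\tag{10}$$

Let $z=(x,y)=(x(\theta),x(\nu))$. Let $Z=(X(a),X(b))$ with independent $a\sim g_\theta$ and $b\sim g_\nu$, and put $\bar E(z)=\mathbb E\,E(Z)$. The exponential-family identities give
$$\mathcal F(\theta)=D_\theta\,\mathbb E\phi_a=(K/R^2)\,Dx(\theta),\qquad\nabla_\theta\mathcal H(g_\theta)=-\mathcal F(\theta)\theta .$$
So $\mathcal F$ is diagonal and positive definite, and $\Phi$ has full rank. The function $\Psi(x(\theta))=-(R^2/K)\mathcal H(g_\theta)$ has gradient $\theta$ with respect to $x$, and is therefore $1$-strongly convex. We obtain
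$$f_\tau(\theta,\nu)/\lambda_0=\Psi(x)-\Psi(y)-x^\star\cdot(x-y)+\bar E(x,y),\tag{11}$$
$$\mathcal N(\theta,\nu)=\theta-\Gamma(\theta,\nu),\qquad\Gamma(\theta,\nu):=x^\star-\nabla_x\bar E(x(\theta),x(\nu)).\tag{12}$$

### C.2 Approximation estimates

Each of the $K$ signs behind coordinate $i$ of $Z$ equals $+1$ with probability $(1+z_i/R)/2$. Flipping one changes that coordinate by $2R/K$. Differentiating the expectation, and writing the resulting difference as an integral, gives
$$\partial_i\bar E(z)=\mathbb E\,\partial_iE(Z^i).\tag{13}$$
Here $Z^i$ is obtained from $Z$ by replacing one of those signs with an independent uniform variable on $[-1,1]$.

Applying the same argument again gives $\partial_i\partial_j\bar E(z)=c_{ij}\,\mathbb E\,\partial_i\partial_jE(Z^{ij})$. Here two signs are replaced, and $c_{ij}\in\{1,1-1/K\}$. We have $\|Z^i-Z\|\le2R/K$ and $\|Z^{ij}-Z\|\le4R/K$.

Since $\mathbb E\|Z-z\|^2\le2dR^2/K$, for $K_0$ large we get
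$$\|\nabla_x\bar E(z)-\nabla_xE(z)\|\le\frac{2LR\sqrt d}K+LR\sqrt{\frac{2d}K}\le\frac{\varepsilon_0}3 .\tag{14}$$

By Hoeffding's lemma, the $2d$ independent coordinates of $Z-z$ are sub-Gaussian with variance proxy $R^2/K$. Each therefore satisfies $\mathbb E\exp(K(Z_i-z_i)^2/(4R^2))\le\sqrt2$. Let $\mathcal T$ be the event $\|Z-z\|\le\rho/4$. For $K_0$ large, Markov's inequality gives
$$\Pr(\mathcal T^c)\le2^d\exp\big(-\rho^2K/(64R^2)\big)\le\exp(-3d_\sigma).\tag{15}$$
We also take $4R/K\le\rho/8$. Then on $\mathcal T$, all $Z^i$ and $Z^{ij}$ lie within $3\rho/8$ of $z$.

Let $\Omega=\mathbb B(x^\star,h/2)$. By (10), $x(\Omega)\subset\mathbb B(x^\star,3h/4)$. For $x$ in the latter ball and any $y$, Lemma 2(a) shows that on $\mathcal T$ the function $E$ vanishes near all $Z^i$ and $Z^{ij}$. So for $d\ge d_0$,
$$\|\nabla_x\bar E\|\le\sqrt d\,B\exp(-3d)\le h/8,\qquad\|\nabla^2\bar E\|\le2dL\exp(-3d)\le1/4 .$$
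Together with (10), (12) and (14), this yields three facts.

- **(A)** $\|\Gamma-x^\star\|\le B+1$ everywhere.
- **(B)** If $\|\theta-x^\star\|\le B+3$, then $\|\mathcal N(\theta,\nu)-\nabla_xf(\theta,x(\nu))\|\le2\varepsilon_0/3$.
- **(C)** On $\Omega\times\mathbb R^d$, the map $\Gamma$ is $\frac14$-Lipschitz and takes values in $\Omega$.

### C.3 Proof of Theorem 2

By (C), the map $\Gamma(\cdot,\nu)$ has a unique fixed point $\beta(\nu)$ in $\Omega$, and $\beta$ is $\frac13$-Lipschitz. Let $\theta^\star\in\Omega$ be the unique fixed point of $\beta$.

**Part (ii).** Take $\varepsilon\le\varepsilon_0/3$. The iteration is $\theta_{t+1}=(1-\eta)\theta_t+\eta(\Gamma(\theta_t,\nu)-\varepsilon_t)$. By (A),
$$\|\theta_t-x^\star\|\le(1+\|\theta_0\|)\exp(-\eta t)+B+2.\tag{16}$$
This is at most $B+3$ for all $t\ge t_1=\lceil\eta^{-1}\log(1+\|\theta_0\|)\rceil$.

From then on, (B) shows that the iteration is gradient descent on $f(\cdot,y)$, where $y=x(\nu)$, with stepsize $1/L$ and gradient error at most $\varepsilon_0$. Put $\Delta_t=f(\theta_t,y)-f(x^\star,y)$. Smoothness and the PL inequality give
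$$\Delta_{t+1}\le(1-\mu/L)\Delta_t+\varepsilon_0^2/(2L).$$
We have $\Delta_{t_1}\le(B+3)^2$ and $\varepsilon_0^2/(2\mu)=h^2/32$. Hence $\Delta_t\le h^2/16$ for all $t\ge t_2$, where $t_2=t_1+O(1)$. By Lemma 2(b), $\theta_t\in\Omega$ for these $t$. Now (C) gives
$$\|\theta_{t+1}-\beta(\nu)\|\le(1-3\eta/4)\|\theta_t-\beta(\nu)\|+\eta\varepsilon\qquad(t\ge t_2).$$
Since $\exp(\eta t_2)\le C(1+\|\theta_0\|)$, this proves the stated bound for $t\ge t_2$. For earlier $t$, it follows from (16).

In the turn-taking scheme, each player is in $\Omega$ after its turn. By (C), simultaneous steps keep both in $\Omega$. They also multiply $\max\{\|\theta-\theta^\star\|,\|\nu-\theta^\star\|\}$ by at most $1-\eta/2$.

**Part (i).** A stationary point of $f_\tau(\cdot,\nu)$ is a fixed point of the exact iteration, so it equals $\beta(\nu)$ by (ii). By (A), and because $\mathcal F$ is diagonal, $\partial_{\theta_i}f_\tau$ has the sign of $\theta_i$ whenever $|\theta_i|>B+2$. The minimum is therefore attained, necessarily at $\beta(\nu)$.

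By symmetry, an NE is a pair with $\theta=\beta(\nu)$ and $\nu=\beta(\theta)$. Since $\beta$ is a contraction, the only such pair is $(\theta^\star,\theta^\star)$. The norm bounds hold because $\theta^\star$ and $\beta(\nu)$ lie in $\Omega$.

**Part (iii).** We simulate the algorithm by a $\rho$-self-play algorithm for $f$. Given $\|\theta-\nu\|\le\rho/2$, query the point $x(\theta)$. On $\mathcal T$, the points $Z$ and $Z^i$ lie in the interior of the revealed set, where $P$ and its gradient are known.

The simulator draws $a,b$ itself. It returns $Q_{ab}$ if $\mathcal T$ holds, and zero otherwise. By (12) and (13),
$$\mathcal N_i(\theta,\nu)=\theta_i+\mathbb E\,\partial_iP(Z^i).$$
In place of this, the simulator computes $\theta_i+\mathbb E[\partial_iP(Z^i)\mathbf 1_{\mathcal T}]$, and then adds the Gaussian noise. By (15), the two mean vectors differ in norm by at most $\sqrt d(B+1)\exp(-3d_\sigma)$.

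The total variation distance between two Gaussians of covariance $\sigma^2I$ is at most the distance between their means divided by $\sigma$. Over $2^d$ rounds, the real and simulated transcripts therefore differ in total variation by at most
$$2^d\big(1+\sqrt d(B+1)\big)\exp(-3d)\le0.01$$
for $d\ge d_0$.

Let the simulator output $x(\hat\theta)$. Since $\kappa^{d/216}\ge2^d$, Theorem 1 shows that the real algorithm has $\|x(\hat\theta)-x^\star\|>\frac12$ with probability at least $0.98$. On this event, for every $\theta'\in\Omega$,
$$\|\hat\theta-\theta'\|\ge\|x(\hat\theta)-x(\theta')\|\ge\tfrac14 .$$
Taking $\theta'=\theta^\star$ gives the first claim.

For the second, note that $x(x^\star)$ minimizes the $1$-strongly convex function $\Psi(x)-x^\star\cdot x$. Taking $\theta'=x^\star$ and using (11),
$$f_\tau(\hat\theta,x^\star)\ge\lambda_0\big(\tfrac1{32}-\tfrac1{64}\big)\ge c/\sqrt d .\qquad∎$$

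## Appendix D. Missing Details and Proofs in §6

### D.1 Proof of Theorem 3

Condition on the anchors at the start of an epoch, and evaluate $G$, $\nabla G$ and $F=(F_1,F_2)$ there. The two players' suboptimalities sum to $G$. So Lemma 1 gives
$$\|F\|^2\le2LG\le\kappa\|\nabla G\|^2 .$$

**One player holds and the other probes.** The prober runs gradient descent on a fixed PL function. Its suboptimality $\Delta_k$ does not increase, so
$$\|g_k\|^2\le2L\Delta_k\le2L\Delta_0\le\kappa\|g_0\|^2 .$$
Every step is therefore taken. In round $J$, the prober's squared distance to its best-response set is at most $(2/\mu)\exp(-J/\kappa)\Delta_0$.

Let $\hat g_i$ be player $i$'s last observation when it holds and its opponent probes, and put $\hat g=(\hat g_1,\hat g_2)$. Lemma 1(b) and the choice of $J$ give
$$\|\hat g-\nabla G\|^2\le\frac{2L^2}\mu\exp(-J/\kappa)\,G\le\kappa^2\exp(-J/\kappa)\|\nabla G\|^2\le\tfrac14\|\nabla G\|^2 .$$

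**Expected progress.** The anchors move by $-\alpha D$, where the block $D_i$ equals $0$, $F_i$ or $2\hat g_i-F_i$ with probabilities $\frac12,\frac14,\frac14$. Hence $\mathbb ED=\hat g/2$, and
$$\nabla G\cdot\mathbb ED\ge\tfrac14\|\nabla G\|^2,\qquad\|D\|\le2\|\hat g\|+\|F\|\le4\sqrt\kappa\,\|\nabla G\| .$$
Since $G$ is $2\kappa L$-smooth, the gap $G^+$ at the next anchors satisfies
$$\mathbb EG^+\le G-\big(\tfrac\alpha4-16\kappa^2L\alpha^2\big)\|\nabla G\|^2=G-\tfrac\alpha8\|\nabla G\|^2\le\vartheta G,\qquad\vartheta=1-\frac1{512\kappa^3}.$$
So the gap $G_j$ at the anchors of epoch $j$ has $\mathbb EG_j\le\vartheta^jG(z_0)$.

**Parameter convergence.** Since $\|\nabla G\|^2\le4\kappa LG$, the anchors move by at most $\sqrt{G_j/L}/(16\kappa)$ in epoch $j$. These increments are summable in $L^2$, and hence almost surely. The anchors therefore converge to a point $z_\infty$. By Fatou's lemma, $G(z_\infty)=0$ almost surely, so $z_\infty$ is an NE.

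Whatever modes are drawn, the test in the probing step keeps the played point within
$$J\sqrt\kappa\,\|F\|/L\le J\sqrt{2\kappa G_j/L}$$
of the anchors. So the played points also converge to $z_\infty$ almost surely. For a round $t$ in epoch $j$, Minkowski's inequality gives
$$\big(\mathbb E\|z_t-z_\infty\|^2\big)^{1/2}\le\Big(J\sqrt{2\kappa}+\frac1{16\kappa(1-\sqrt\vartheta)}\Big)\sqrt{\frac{\vartheta^jG(z_0)}L}\le C\kappa^2\sqrt{\frac{\vartheta^jG(z_0)}L}.$$
Substituting $j=\lfloor t/(J+1)\rfloor$ completes the proof. ∎
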